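# The rank of the jump and the limits of threshold estimation in sparse Gaussian threshold auto-regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for sparse threshold auto-regressive (TAR) models locate the thresholds at nearly the rate $1/n$. We determine what is possible when the switching variable is predetermined, geometrically mixing and has a density bounded below, but otherwise depends on the past in an arbitrary and unknown way. We study first-order Gaussian models with $p$ components, contractive $s$-sparse transition matrices and an unknown number of well-separated thresholds. Suppose that each jump of the transition matrix has $k$ singular values bounded away from zero. For fixed $k$, large $p$, $2k\le s\le p^{1/3}$, $\log p\le n^{1/4}$ and $s\log p=o(n)$, the minimax rate for the thresholds is
$$n^{-k/(k+2)}+\left(\frac{s\log p}{n}\right)^{\max\{k/2,\;2/3\}}.$$
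The first term is unavoidable even with known transition matrices. The second shows that the dimension can determine the rate. A bounded number of lasso fits, followed by one pass over the data, attains the bound. When $k$ may grow and $s\log p/n$ is polynomially small, the rate is $1/n$ up to logarithms exactly when $k$ is at least of order $\log n/\log\log n$.

**Keywords and phrases:** Non-linear time series, high-dimensional time series, threshold estimation, minimax lower bound, small-ball probability.

## 1. Introduction

The threshold auto-regressive (TAR) model [17, 18] lets the dynamics of a time series change when an observed switching variable crosses a threshold. The switching variable is often tied to the series. It may be a lagged component, a volatility measure computed from several components, or an outside indicator that responds to them. It then decides which values of the regressors are seen near a threshold.

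In fixed dimension, least squares estimates the thresholds at rate $1/n$ if the auto-regressive function is discontinuous [6, 13]. At a kink, the rate is $n^{-1/3}$ unless continuity is imposed [9], and Hidalgo et al. [10] proved a cube-root minimax lower bound. Other rates arise from irregular densities of the switching variable [19] and from cusps in non-parametric regression [15].

For high-dimensional threshold regression, Lee et al. [11] and Li and Yan [14] obtained the rate $s\log p/n$, and Lee et al. [12] obtained the rate $1/n$ in quantile regression. These results assume that the loss from misplacing the threshold grows linearly with the error.

Zhang, Safikhani, Tank and Shojaie [20] developed penalized estimators for TAR models with many components and thresholds. They require a jump bounded below in Frobenius norm and a mixing switching variable with positive density. They do not restrict the law of the regressors given the switching variable. For very sparse models with finitely many thresholds, their error bound is $1/n$ times powers of $\log n$ and $\log p$.

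In this paper, we find the best possible rate under assumptions of this kind, for first-order Gaussian models with contractive regimes and well-separated thresholds. Let each jump have $k$ singular values bounded below. For fixed $k$, and in the range of $(n,p,s)$ given in the abstract, the answer is as follows.

| | Minimax rate | The dimension matters when |
|---|---|---|
| $k=1$ | $n^{-1/3}+(s\log p/n)^{2/3}$ | $s\log p\gg n^{1/2}$ |
| $k\ge2$ | $n^{-k/(k+2)}+(s\log p/n)^{k/2}$ | $s\log p\gg n^{k/(k+2)}$ |

The term $n^{-1/3}$ is the known kink rate. To our knowledge, the dependence on $k$ and both dimension terms are new. No fixed rank restores the rate in [20], so that result needs a further assumption (Remark 1). On the other hand, in our setting consistency extends to $s\log p=o(n)$, whereas the bound in [20] vanishes only for sparsity $o(n^{1/5})$.

The proofs face two challenges. For the lower bound, the switching variable must conceal the threshold without revealing how it does so. We select observations by Barker's acceptance rule [1], which makes two regimes look exactly alike when certain linear combinations of the series are ignored. We then hide those combinations in sparse directions. This last step follows the sparse mixture arguments of Cai and Guo [4] and the hidden-direction calculation of Diakonikolas et al. [8].

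For the upper bound, the design near a threshold can be nearly singular and chosen adaptively. We bound the total shortfall of signal over all time points, which controls every selection at once. Anti-concentration of the innovations was used for dynamical systems in [16, 3]. For $k=1$ we must also remove the bias of the lasso with predictable weights, as in the online debiasing of Deshpande et al. [7]. Our weights adapt the second-order forecaster of Cesa-Bianchi et al. [5].

Section 2 defines the model and Section 3 describes the estimator. Section 4 states the results and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Multivariate TAR formulation

We consider the $p$-dimensional process
$$x_t=A_jx_{t-1}+\Sigma_j^{1/2}\epsilon_t\qquad\text{if } r_{j-1}<z_t\le r_j,\qquad t\in\mathbb Z,\tag{1}$$
where $-\infty=r_0<r_1<\dots<r_{m_0}<r_{m_0+1}=\infty$. We observe $x_0$ and $(x_t,z_t)$ for $1\le t\le n$. The loss of an estimator $(\hat m,\hat r_1,\dots,\hat r_{\hat m})$ is
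$$\mathcal L=\max_{j\le m_0}|\hat r_j-r_j|\ \text{ if }\hat m=m_0,\qquad \mathcal L=\infty\ \text{ otherwise}.$$

For a matrix $A$, we write $\varsigma_k(A)$ for its $k$-th largest singular value, $\|A\|_F$ for its Frobenius norm and $\|A\|_1$ for its entrywise $\ell_1$ norm. The Euclidean norm is $\|\cdot\|$. The standard normal density in any dimension is $\phi$, and $\Phi$ is the univariate distribution function.

Throughout, we fix constants $0<\nu\le a<1$, $\sigma\ge1$, $0<\Delta\le1/4$, $0<f\le1$ and $0<b<1$. Their roles are specified in Section 4. In particular, $\nu$ bounds the jumps from below and $\Delta$ bounds the spacing of the thresholds from below. Unless stated otherwise, positive constants $c,C$ depend only on these six numbers.

## 3. Three-step estimation of the thresholds

Let $n_1=\lfloor n/3\rfloor$ and $\mathcal T=\{t:n/2+1\le t\le n\}$. The first two steps use times $1,\dots,n_1$, and the third uses $\mathcal T$. Given tuning constants $C_\lambda,C_\rho,C_\gamma\ge1$, put
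$$\lambda=C_\lambda\sqrt{\log p/n},\qquad \rho=C_\rho\sqrt{s\log p/n},$$
$$\gamma_n=\begin{cases}C_\gamma\{n^{-1/3}+(s\log p/n)^{2/3}\},&k=1,\\[2pt] C_\gamma n^{-k/(k+2)}+(C_\gamma s\log p/n)^{k/2}+C_\gamma(\log n)^2/n,&k\ge2.\end{cases}\tag{2}$$
If a step below is undefined, the output is arbitrary.

### 3.1. Estimation of auto-regressive parameters

Let $L=\lceil8/\Delta\rceil$, and define blocks $\mathcal B_l=((l-1)/L,l/L]$ for $1\le l\le L$. On each block, compute
$$\hat A^{(l)}\in\arg\min_A\ \frac1{2n}\sum_{t\le n_1:\,z_t\in\mathcal B_l}\|x_t-Ax_{t-1}\|^2+\lambda\|A\|_1 .$$

### 3.2. Threshold selection

Flag the index $l$ if $\|\hat A^{(l+1)}-\hat A^{(l)}\|_F>\nu/4$. Let $\hat m$ be the number of maximal runs of consecutive flagged indices. For a run starting at $l$, set
$$I=\mathcal B_l\cup\mathcal B_{l+1},\qquad \hat A_-=\hat A^{(l-1)},\qquad \hat A_+=\hat A^{(l+2)},$$
and let $D=(\hat A_+-\hat A_-)/2$ and $\bar A=(\hat A_++\hat A_-)/2$.

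### 3.3. Threshold refinement

For each run, cut $I$ by a fixed rule into consecutive left-open cells $W_1,W_2,\dots$ with lengths in $[\gamma_n,2\gamma_n]$. Put $N=\lceil fn\gamma_n/16\rceil$. Let $\mathcal T_i$ contain the first $N$ times $t\in\mathcal T$ with $z_t\in W_i$, or all such times if there are fewer. Define the scores
$$T_i=\sum_{t\in\mathcal T_i}w_t'(x_t-\bar Ax_{t-1}),$$
with unit vectors $w_t$ given below. Let $\hat\imath\ge0$ minimize $T_1+\dots+T_i$. The estimated threshold is the right endpoint of $W_{\hat\imath}$, or the left endpoint of $I$ if $\hat\imath=0$.

For $k\ge2$, take $w_t=Dx_{t-1}/\|Dx_{t-1}\|$.

For $k=1$, let $\hat u$ and $\hat v$ be leading left and right singular vectors of $D$. Let $\zeta_t\in\mathbb R^{2p}$ stack the vector $(I_p-\hat v\hat v')x_{t-1}$ and its negative. Put $R=8\sqrt s\rho/\nu$ and $\tau=\sqrt{\log(2p)/N}$. For every $t\in\mathcal T$ and every cell $i$, define recursively a probability vector $q_{t,i}\in\mathbb R^{2p}$ by
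$$(q_{t,i})_h\ \propto\ \exp\Big\{\sum_{t_1\in\mathcal T_i,\ t_1<t}\big(\tau\omega_{t_1}\zeta_{t_1,h}-\tau^2\zeta_{t_1,h}^2\big)\Big\}.\tag{3}$$
For $t\in\mathcal T_i$, set
$$\omega_t=\operatorname{sign}(\hat v'x_{t-1}-R\,q_{t,i}'\zeta_t),\qquad w_t=\omega_t\hat u.\tag{4}$$
These signs follow the estimated jump while keeping their correlation with the other regressors small.

## 4. Theoretical properties

Let $(\mathcal F_t)$ be a filtration. We make the following assumptions.

**Assumption A1.** *The innovation $\epsilon_t\sim N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Moreover, $I_p\preceq\Sigma_j\preceq\sigma^2I_p$ for all $j$.*

**Assumption A2.** *The process $x_t$ is adapted and stationary, and $\varsigma_1(A_j)\le a$ for all $j$.*

**Assumption A3.** *Each $A_j$ has at most $s$ non-zero entries.*

**Assumption A4.** *We have $m_0\ge1$, and the points $0,r_1,\dots,r_{m_0},1$ increase with gaps of at least $\Delta$. Moreover, $\varsigma_k(A_{j+1}-A_j)\ge\nu$ for $1\le j\le m_0$.*

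**Assumption A5.** *The variable $z_t$ is $\mathcal F_{t-1}$-measurable. The process $z_t$ is stationary and $\beta$-mixing with $\beta(h)\le b^{h-1}$, and has a density that is at least $f$ on $(0,1)$.*

Assumption A5 allows non-linear functions of the whole past, as well as outside randomness. Let $\mathcal P=\mathcal P(p,s,k)$ be the set of laws satisfying A1–A5. The minimax rate is
$$\gamma^*=\inf\Big\{\gamma>0:\ \inf_{\hat m,\hat r}\ \sup_{\mathbb P\in\mathcal P}\mathbb P(\mathcal L\ge\gamma)\le1/4\Big\}.$$

Our first result holds even if the threshold is the only unknown.

**Theorem 1.** *Let $k\ge1$, $p\ge2k$ and $s\ge k$. For every $n$, there are two single-threshold models in $\mathcal P$, differing only in the threshold, such that every estimator satisfies*
$$\mathbb P\Big(\mathcal L\ge\frac{n^{-k/(k+2)}}{32k}\Big)\ge\frac13$$
*under one of them. Their switching variable is a function of $k$ components of $x_{t-1}$, and this function does not depend on $n$.*

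The reason is that a window of $z$-values with probability $\gamma$ can be filled with regressors for which $\|(A_2-A_1)x_{t-1}\|$ is of order $\gamma^{1/k}$. The window then carries information of order $n\gamma^{1+2/k}$, as at a cusp of order $1/k$ [15].

**Remark 1.** Fix $k$ and take $p=n$. After $z_t$ is replaced by $\Phi^{-1}(z_t)$, the models in Theorem 1 satisfy Assumptions A1–A5 of [20]. Each regime is a one-dependent Gaussian process, the total sparsity is $2k$, the jump is fixed, and $z_t$ is i.i.d. standard normal. Their Assumptions A6 and A7 are met by suitable tuning.

Theorem 2 of [20] would then give an error of $(\log n)^{O(1)}/n$. By Theorem 1, this cannot hold along all sequences of such models. The step that fails is their inequality (70). It bounds a regressor's second moment over a window below by a multiple of the window's length $\gamma$, whereas here that moment is of order $\gamma^{1+2/k}$. For $k=1$ this is the kink obstruction of [10].

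The next result gives the cost of the dimension.

**Theorem 2.** *Fix $k\ge1$. There are $c,p_0>0$, depending on $k$ and $\nu$, with the following property. If $p\ge p_0$, $2k\le s\le p^{1/3}$ and $s\log p\le n$, then every estimator satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\mathcal L\ge c\,(s\log p/n)^{\max\{k/2,\,2/3\}}\Big)\ge\frac13 .$$
*The bound holds already for models with one threshold, $\Sigma_j=I_p$ and i.i.d. uniform $z_t$.*

Our last theorem shows that no switching variable allowed by A5 is worse than these two examples, up to constants when $k$ is fixed.

**Theorem 3.** *For each $\alpha\in(0,1)$ there are constants $C_\lambda,C_\rho,C_\gamma,c,n_0$, not depending on $n,p,s$ or $k$, with the following property. If $n\ge n_0$, $p\ge2$, $\log p\le n^{1/4}$ and $s\log p\le cn$, then the estimator of Section 3 satisfies*
$$\inf_{\mathbb P\in\mathcal P}\mathbb P\Big(\hat m=m_0,\ \max_j|\hat r_j-r_j|\le2\gamma_n\Big)\ge1-\alpha .$$

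**Corollary 4.** *Let $n,p\to\infty$ with $\log p\le n^{1/4}$.*

*(a) If $k$ is fixed, $2k\le s\le p^{1/3}$ and $s\log p=o(n)$, then*
$$\gamma^*\asymp n^{-k/(k+2)}+(s\log p/n)^{\max\{k/2,\,2/3\}}.$$

*(b) Let $k=k_n\le\min(s,p/2)$, and let $s\log p\le n^{1-\iota}$ for a fixed $\iota>0$. Then $\gamma^*=O((\log n)^B/n)$ for some finite $B$ if and only if*
$$\liminf_{n\to\infty}\ k_n\frac{\log\log n}{\log n}>0.$$

For $k\ge2$, the dimension term is the length at which the signal $\gamma^{1/k}$ falls to the error $\sqrt{s\log p/n}$ of the estimated matrices. For $k=1$, a window of that length contains far more than $s\log p$ observations. This leaves room to correct for the selection, and the weights (4) improve the exponent from $1/2$ to $2/3$.

## 5. Discussion

When nothing is assumed about the regressors near a threshold, the number of large singular values of the jump governs how well the threshold can be located. Under the conditions of Corollary 4(b), about $\log n/\log\log n$ such values suffice for a nearly $1/n$ rate under every switching rule in A5. With fewer, that rate requires a restriction on the switching rule.

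The lower bounds extend to every larger class, including classes with more lags, more thresholds or sub-Weibull innovations. The matching upper bound is proved only for one lag, Gaussian innovations and a fixed minimal spacing. Its tuning uses $k$, $s$ and the constants of the class. The switching rule in Theorem 2 is randomized and unknown to the statistician. Adaptation to $k$ and $s$, shrinking spacing, and the rate under a known switching rule are not settled here.

## Appendix 1: Technical lemmas

In Lemmas 5–8 we assume A1–A5, $p\ge2$ and $\log p\le n^{1/4}$. All $o(1)$ terms are uniform as $n\to\infty$, and no constant depends on $k$. Let $J_t$ be the regime at time $t$, and put $\mu_t=A_{J_t}x_{t-1}$. Both are $\mathcal F_{t-1}$-measurable. We write $\mathbb E_1$ for expectation given $\mathcal F_{n_1}$.

**Lemma 5.** *There are constants $C_1\ge1$ and $0<c_*\le1/(12\sigma^2)$ such that the following hold.*

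*(a) With probability $1-o(1)$, $\max_i\sum_{t=1}^nx_{t-1,i}^2\le C_1n$.*

*(b) The event $\Omega_0=\{a^{n/6}\|x_{n_1}\|\le1\}$ has probability $1-o(1)$. On $\Omega_0$, for every $t\ge n/2$ and every $\mathcal F_{n_1}$-measurable matrix $B$ with $\|B\|_F\le1$,*
$$\mathbb E_1e^{3c_*\|B\mu_t\|^2}\le2,\qquad \mathbb E_1e^{3c_*\|Bx_t\|^2}\le2 .$$

**Proof.** Iterating (1) and using stationarity gives $x_t=\sum_{h\ge0}G_{t,h}\epsilon_{t-h}$. The random matrix $G_{t,h}$ belongs to a deterministic set $\mathcal M_h$ of at most $\Delta^{-(h+1)}$ matrices, each with operator norm at most $\sigma a^h$.

Fix $B$ with $\|B\|_F\le1$. For $G\in\mathcal M_h$, the function $\|BG\epsilon\|$ is $\sigma a^h$-Lipschitz and has mean at most $\sigma a^h$. Gaussian concentration and a union bound show that
$$\max_{G\in\mathcal M_h}\|BG\epsilon_{t-h}\|\quad\text{has sub-Gaussian norm at most }Ca^h\sqrt{h+1}.\tag{5}$$

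For (a), the triangle inequality gives
$$\Big(\sum_tx_{t-1,i}^2\Big)^{1/2}\le\sum_{h\ge0}\Big(\sum_t\max_{G\in\mathcal M_h}(G\epsilon_{t-1-h})_i^2\Big)^{1/2}.$$
Each partial sum on the right has mean at most $C\sqrt n$ and is $\sigma/(1-a)$-Lipschitz in the innovations. The left side therefore exceeds $\sqrt{C_1n}$ with probability at most $e^{-n}$. Take a union bound over $i$.

For (b), the first claim follows from $\mathbb E\|x_{n_1}\|\le C\sqrt p$. For the second, iterate (1) back to time $n_1$ only. On $\Omega_0$ the remainder has norm at most one. The innovations in the other terms are independent of $\mathcal F_{n_1}$, so (5) applies conditionally and can be summed over $h$. For $\mu_t$, omit the term $h=0$. ∎

**Lemma 6.** *Let $W\subset[0,1]$ be a fixed interval of length at least $\gamma$, where $\gamma\ge C(\log n)^2/n$. For large $n$, any fixed set of at least $n/4$ consecutive times in $\{1,\dots,n\}$ contains at least $fn\gamma/16$ times with $z_t\in W$, except with probability $n^{-2}$.*

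**Proof.** Choose $h\asymp\log n$ with $n\beta(h)\le n^{-4}$. Split the times into $h$ progressions of step $h$, each with at least $n/(8h)$ terms. By the definition of $\beta(h)$ and induction, the law of $z_t$ along a progression is within $n^{-4}$ in total variation of an i.i.d. law. Under that law, Chernoff's bound gives at least $fn\gamma/(16h)$ visits to $W$, except with probability $e^{-fn\gamma/(64h)}\le n^{-4}$. Sum over the progressions. ∎

**Lemma 7.** *Given $\alpha$, there are $C_\lambda,C_\rho,c$ such that the following holds for large $n$ when $s\log p\le cn$. With probability at least $1-\alpha/2$, every block $\mathcal B_l$ contained in a regime $j$ satisfies*
$$\|\hat A^{(l)}-A_j\|_F\le\rho,\qquad\|\hat A^{(l)}-A_j\|_1\le\sqrt s\rho .$$

**Proof.** Let $\hat\Gamma=n^{-1}\sum x_{t-1}x_{t-1}'$, summed over the times used for the block. We may assume the event in Lemma 5(a). By Lemma 6, we may also assume that there are at least $c_1n$ such times.

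*Restricted eigenvalue.* For a fixed unit vector $v$, A1 gives $\mathbb P(|v'x_{t-1}|\le u\mid\mathcal F_{t-2})\le u$. By successive conditioning, the probability that $|v'x_{t-1}|\le u$ at $c_1n/2$ or more times is at most $2^nu^{c_1n/2}$. This is at most $e^{-n}$ for a small constant $u$. Outside that event, $v'\hat\Gamma v\ge4\kappa_0$, where $\kappa_0=c_1u^2/8$.

Let $d=\min(p,\lfloor c_2n/\log p\rfloor)$. On each support of size $d$, take a net of the unit sphere with mesh $\sqrt{\kappa_0/(C_1d)}$. For small $c_2$, these nets have at most $e^{Cd\log p}\le e^{n/2}$ points in total. Also, $w'\hat\Gamma w\le C_1d\|w\|^2$ for $d$-sparse $w$. Hence, with probability $1-o(1)$, $v'\hat\Gamma v\ge\kappa_0\|v\|^2$ for all $d$-sparse $v$.

If $d<p$, we use Oliveira's transfer argument [21]. Given any $v\ne0$, let $\bar v$ be the average of $d$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_i)$ times the $i$-th basis vector with probability $|v_i|/\|v\|_1$. Averaging over $\bar v$,
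$$0\le\mathbb E\,\bar v'(\hat\Gamma-\kappa_0I_p)\bar v\le(1-1/d)\,v'(\hat\Gamma-\kappa_0I_p)v+C_1\|v\|_1^2/d .$$
Whether $d<p$ or $d=p$, we obtain
$$v'\hat\Gamma v\ge\kappa_0\|v\|^2-C\frac{\log p}{n}\|v\|_1^2\qquad\text{for all }v.\tag{6}$$

*Deviation bound.* Each entry of $\sum\Sigma_j^{1/2}\epsilon_tx_{t-1}'$, summed over the block, is a martingale with conditionally Gaussian increments. On the event in Lemma 5(a), its total conditional variance is at most $\sigma^2C_1n$. By the exponential supermartingale inequality, all entries for all these blocks are at most $n\lambda/2$ in absolute value, outside an event of probability $2Lp^2e^{-n\lambda^2/(8\sigma^2C_1)}$. This is at most $\alpha/4$ for large $C_\lambda$.

*Conclusion.* We finish as in [2]. Let $E=\hat A^{(l)}-A_j$, and let $\mathcal S$ be the support of $A_j$. Comparing the objective at $\hat A^{(l)}$ and at $A_j$ gives
$$\operatorname{tr}(E\hat\Gamma E')\le3\lambda\|E_{\mathcal S}\|_1-\lambda\|E_{\mathcal S^c}\|_1 .$$
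Thus $\|E\|_1\le4\sqrt s\|E\|_F$. Applying (6) to each row bounds the left side below by $\kappa_0\|E\|_F^2/2$ when $c$ is small. Hence $\|E\|_F\le6\lambda\sqrt s/\kappa_0$, and $C_\rho=24C_\lambda/\kappa_0$ suffices. ∎

The next lemma bounds the amount by which the signal can fall short of a level $\eta$.

**Lemma 8.** *Let $t\in\mathcal T$, let $B$ be as in Lemma 5(b), and put $V_t=e^{3c_*\|B\mu_{t-1}\|^2}$. Let $Q$ be an $\mathcal F_{t-2}$-measurable matrix with $\varsigma_k(Q)\ge1$. For all $\eta>0$,*
$$\mathbb E\big[\big(\eta+\eta\|Bx_{t-1}\|-\|Qx_{t-1}\|\big)_+\,\big|\,\mathcal F_{t-2}\big]\le V_t\,\eta\,(C\eta)^k.\tag{7}$$
*If $k=1$, then for $m=1,2$,*
$$\mathbb E\big[\big(\eta+\eta\|Bx_{t-1}\|^2-\|Qx_{t-1}\|\big)_+^m\,\big|\,\mathcal F_{t-2}\big]\le CV_t\,\eta^{m+1}.\tag{8}$$

**Proof.** Condition on $\mathcal F_{t-2}$ and write $x=x_{t-1}=\mu+\Sigma^{1/2}\epsilon$. We have $\varsigma_k(Q\Sigma^{1/2})\ge1$. Let $g\sim N(0,I_k)$ be the coordinates of $\epsilon$ along the top $k$ right singular vectors of $Q\Sigma^{1/2}$. Let $\epsilon^\perp$ be the orthogonal remainder, which is independent of $g$. Projecting on the corresponding left singular vectors shows that $\|Qx\|\ge\|g-g_0\|$ for a fixed vector $g_0$. Also,
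$$\|Bx\|^2\le3\|B\mu\|^2+3\|B\Sigma^{1/2}\epsilon^\perp\|^2+3\sigma^2\|g\|^2 .$$

Since $3c_*\sigma^2\le1/4$, Jensen's inequality gives $\mathbb Ee^{3c_*\|B\Sigma^{1/2}\epsilon^\perp\|^2}\le\sqrt2$. Moreover, $e^{\|g\|^2/4}\phi(g)\le(2\pi)^{-k/2}$. Integrating over a ball of radius $u$ therefore yields
$$\mathbb E\big[1\{\|Qx\|\le u\}\,e^{c_*\|Bx\|^2}\big]\le\frac{V_t\,u^k}{\Gamma(k/2+1)}.$$

Now split according to $\ell\le\|Bx\|<\ell+1$ for $\ell=0,1,\dots$. The left side of (7) is at most
$$\frac{V_t\,\eta^{k+1}}{\Gamma(k/2+1)}\sum_{\ell\ge0}(\ell+2)^{k+1}e^{-c_*\ell^2}.$$
Comparison with a Gaussian integral bounds the sum by $C^k\Gamma(k/2+1)$, which proves (7). Likewise, the left side of (8) is at most $CV_t\eta^{m+1}\sum_\ell(\ell+2)^{2m+2}e^{-c_*\ell^2}$. ∎

The last lemma contains the construction behind Theorem 2. Fix $0<\delta\le\min(\nu/2,1/8)$ and $0<\kappa\le1$. Let $u,g,\varepsilon$ be independent $N(0,I_k)$ vectors, and put
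$$\xi=\frac{\nu u}{2\delta},\qquad M=\xi+g,\qquad \pi(u,g)=\frac{1\{\|\xi\|\le\kappa\}}{1+e^{2\xi'M}}.\tag{9}$$
Draw $S\in\{0,1\}$ with success probability $\pi(u,g)$. Let $\gamma=\mathbb P(S=1)$ and $W=(1/2,1/2+\gamma]$. Draw $z$ uniformly from $W$ if $S=1$, and uniformly from $(0,1)\setminus W$ otherwise. Then $z$ is uniform on $(0,1)$. For $r\in\{1/2,1/2+\gamma\}$, set
$$y=\begin{cases}-\delta M+\varepsilon,&z\le r,\\ \phantom{-}\delta M+\varepsilon,&z>r,\end{cases}\qquad H=(u,z,y).$$

**Lemma 9.** *The following hold, with constants depending on $k$ and $\nu$.*

*(a) We have $\gamma<1/2$ and $c(\delta\kappa)^k\le\gamma\le C(\delta\kappa)^k$.*

*(b) The law $P_H$ of $H$ is the same for both values of $r$.*

*(c) For either $r$, let $F$ be the density of $(H,g)$ with respect to $P_H\otimes N(0,I_k)$. Under that product law,*
$$\mathcal J:=\mathbb EF^2-1\le C(\delta^2+\delta^k\kappa^{k+2}).$$

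**Proof.** Given $u$ with $\|\xi\|\le\kappa$, the joint density of $M=m$ and $S=1$ is
$$\frac{\phi(m-\xi)\,\phi(m+\xi)}{\phi(m-\xi)+\phi(m+\xi)}.\tag{10}$$
This lies between half the minimum and a quarter of the sum of the two normal densities. Its integral therefore lies in $[\Phi(-1),1/2]$. Since $\mathbb P(\|\xi\|\le\kappa)\asymp(\delta\kappa)^k$, part (a) follows.

When $S=0$, both thresholds assign the same sign to $\delta M$. When $S=1$, they assign opposite signs. However, (10) is even in $m$, so $M$ is then symmetric given $(u,z)$. This proves (b).

For (c), let $\tilde y=\pm y-\nu u/2$, with the sign of the regime. Then $\tilde y=\delta g+\tilde\varepsilon$, where $\tilde\varepsilon$ is standard normal and independent of $(u,g,z)$. Let $\Lambda(g,\tilde y)$ be the density of $(g,\tilde y)$ relative to the product of its marginals, and put $\bar\pi=\mathbb E[\pi(u,g)\mid u,\tilde y]$.

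By Bayes' formula, $F=\Lambda\pi/\bar\pi$ when $S=1$, and $F=\Lambda(1-\pi)/(1-\bar\pi)$ when $S=0$. Summing over $S$ gives
$$1+\mathcal J=\mathbb E\Big[\Lambda^2\Big(1+1\{\|\xi\|\le\kappa\}\frac{(\pi-\bar\pi)^2}{\bar\pi(1-\bar\pi)}\Big)\Big],\tag{11}$$
where $u,g,\tilde y$ are independent in this expectation. Under that law, a Gaussian integral gives $\mathbb E\Lambda^2=(1+\delta^2)^k$. Also, $\Lambda\le(1+\delta^2)^{k/2}e^{\delta g'\tilde y}$, so $\mathbb E\Lambda^4\le C$ for $\delta\le1/8$.

On $\{\|\xi\|\le\kappa\}$ we have $|\xi'M|\le\kappa(1+\|g\|)$. Hence
$$|\pi-\tfrac12|\le\kappa(1+\|g\|),\qquad\min(\pi,1-\pi)\ge\tfrac12e^{-2(1+\|g\|)}.$$
Under the original law, $\mathbb E[\|g\|\mid u,\tilde y]\le\sqrt k+\|\tilde y\|$. By Jensen's inequality, $\bar\pi$ satisfies the same two bounds with $\sqrt k+\|\tilde y\|$ in place of $\|g\|$. The fraction in (11) is thus at most $C\kappa^2e^{C(\|g\|+\|\tilde y\|)}$. The Cauchy–Schwarz inequality, applied given $u$, yields
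$$\mathcal J\le(1+\delta^2)^k-1+C\kappa^2\,\mathbb P(\|\xi\|\le\kappa),$$
which proves (c). ∎

## Appendix 2: Proofs of main results

Both lower bounds use $\Sigma_j=I_p$ and the decomposition
$$x_t=(y_t,u_t,v_t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{p-2k}.$$
The components $u_t$ and $v_t$ are pure noise, and $\varepsilon_t$ denotes the innovation of $y_t$. In both constructions the vectors $O_t=(u_{t-1},z_t,y_t,v_{t-1})$ are i.i.d., and the data are a function of $O_0,\dots,O_{n+1}$.

We compare the thresholds $1/2$ and $1/2+\gamma$, where $\gamma\le1/4$. No estimate is at distance less than $\gamma/2$ from both. So if the two laws, or mixtures of laws, are within $1/3$ in total variation, then $\mathbb P(\mathcal L\ge\gamma/2)\ge1/3$ under at least one of the models involved.

### A.1. Proof of Theorem 1

Let $F_k$ be the distribution function of $\|u_t\|$, and put
$$z_t=\tfrac12+\tfrac12\operatorname{sign}(u_{t-1,1})\,F_k(\|u_{t-1}\|).$$
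These variables are i.i.d. uniform on $(0,1)$. Let $y_t=\mp\frac\nu2u_{t-1}+\varepsilon_t$, with the minus sign when $z_t\le r$. Then A1–A5 hold. Choose $4\gamma=(4nk)^{-k/(k+2)}$.

Markov's inequality gives $F_k(\sqrt{2k})\ge1/2$. Since $\phi$ decreases radially, scaling gives $F_k(\theta\sqrt{2k})\ge\theta^k/2$ for $0<\theta\le1$. Therefore $z_t\in(1/2,1/2+\gamma]$ implies $\|u_{t-1}\|^2\le2k(4\gamma)^{2/k}$.

The two models differ only on this event, where the conditional means of $y_t$ differ by $\nu u_{t-1}$. Their Kullback–Leibler divergence is thus at most
$$(n+2)\,\nu^2k\gamma(4\gamma)^{2/k}\le\tfrac34nk(4\gamma)^{1+2/k}=\tfrac3{16}.$$
By Pinsker's inequality, the total variation distance is less than $1/3$. Finally, $\gamma/2\ge n^{-k/(k+2)}/(32k)$. ∎

### A.2. Proof of Theorem 2

Constants in this proof depend on $k$ and $\nu$. Put $s_0=\lfloor s/k\rfloor-1\ge s/(3k)$. Among the coordinates of $v_t$, form $ks_0$ disjoint groups of size $q=\lfloor(p-2k)/(ks_0)\rfloor$. For large $p$ we have $q\ge p/(2s)$.

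Assign $s_0$ groups to each of $k$ columns, and pick one coordinate from each group, uniformly and independently. Let $U\in\mathbb R^{(p-2k)\times k}$ have entries $s_0^{-1/2}$ at the picks of each column, and zeros elsewhere. Then $U'U=I_k$.

Set $\delta^2=c_3s\log p/n$ for a small constant $c_3$. Take $\kappa=1$ if $k\ge2$, and $\kappa=\delta^{1/3}$ if $k=1$. Given $U$, generate $(z_t,y_t)$ as in Lemma 9 from $u=u_{t-1}$ and $g=U'v_{t-1}$. The auxiliary randomness is independent over time and is included in $\mathcal F_{t-1}$. Thus
$$y_t=\mp\big(\tfrac\nu2u_{t-1}+\delta U'v_{t-1}\big)+\varepsilon_t .$$

Each transition matrix has $k(1+s_0)\le s$ non-zero entries and operator norm $(\nu^2/4+\delta^2)^{1/2}\le a$. The jump has $k$ singular values that are at least $\nu$. By Lemma 9,
$$\gamma\asymp\delta^{\max\{k,\,4/3\}},\qquad\mathcal J\le C\delta^2 .$$
For small $c_3$ we have $\gamma\le1/4$, so all these models belong to $\mathcal P$.

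Let $\mathbb Q=P_H\otimes N(0,I_{p-2k})$. By Lemma 9(b), this law depends neither on $U$ nor on the choice of threshold. Fix one of the two thresholds. The part of $v$ orthogonal to the columns of $U$ is independent of $(H,g)$. Hence $O_t=(H,v)$ has density $F(H,U'v)$ with respect to $\mathbb Q$.

Expand $F$ in orthonormal Hermite polynomials in $g$:
$$F(H,g)=1+\sum_{\mathbf j\ne0}c_{\mathbf j}(H)h_{\mathbf j}(g),\qquad\sum_{\mathbf j\ne0}\mathbb Ec_{\mathbf j}^2=\mathcal J .$$
If $\tilde U$ is an independent copy of $U$, then $U'\tilde U=\operatorname{diag}(\theta_1,\dots,\theta_k)$ with $\theta_i\in[0,1]$. The covariance formula for Hermite polynomials gives
$$\mathbb E_{\mathbb Q}\big[F(H,U'v)F(H,\tilde U'v)\big]=1+\sum_{\mathbf j\ne0}\mathbb Ec_{\mathbf j}^2\prod_i\theta_i^{j_i}\le1+\mathcal J\sum_i\theta_i .$$

The variable $s_0\sum_i\theta_i$ is binomial with parameters $ks_0$ and $1/q$. Let $\bar{\mathbb P}$ be the law of $O_0,\dots,O_{n+1}$, averaged over $U$. Then
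$$1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb Q^{n+2})\le\mathbb E\,e^{(n+2)\mathcal J\sum_i\theta_i}\le\exp\Big\{\frac{ks_0}{q}\,e^{(n+2)\mathcal J/s_0}\Big\}.$$
Here $ks_0/q\le2s^2/p\le2p^{-1/3}$. For small $c_3$ we also have $(n+2)\mathcal J/s_0\le(\log p)/6$. The right side is therefore at most $\exp(2p^{-1/6})$.

For $p\ge p_0$, the mixture for each threshold is thus within $1/6$ of $\mathbb Q^{n+2}$ in total variation. The two mixtures are within $1/3$ of each other, and the theorem follows. ∎

### A.3. Proof of Theorem 3

Take $C_\lambda$ and $C_\rho$ from Lemma 7. We will choose, in this order, a small $\theta\in(0,1)$, a large $C_\gamma$, a small $c$ and a large $n_0$. Write $\gamma=\gamma_n$ and
$$\eta=\theta\gamma^{1/k}.$$
The choices of $c$ and $n_0$ ensure that $\rho\le\nu/16$ and $\gamma\le1/L$, uniformly in $k$.

There are fewer than $L$ possible intervals $I$. By Lemma 6 and a union bound, every cell has $|\mathcal T_i|=N$ with probability $1-o(1)$. We use this event only in deterministic inequalities. The remaining probabilities are conditional on $\mathcal F_{n_1}$, on the intersection of $\Omega_0$ with the event in Lemma 7.

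**The number of thresholds.** An index $l$ is not flagged if neither $\mathcal B_l$ nor $\mathcal B_{l+1}$ contains a threshold. If $r_j\in\mathcal B_{l_0}$, then
$$\|\hat A^{(l_0+1)}-\hat A^{(l_0-1)}\|_F\ge\nu-2\rho>\nu/2,$$
so at least one of $l_0-1$ and $l_0$ is flagged. Thresholds are at least eight blocks apart. Hence there is exactly one run per threshold, and $\hat m=m_0$.

For the $j$-th run, $I$ contains $r_j$ and no other threshold. The matrices $\hat A_-$ and $\hat A_+$ estimate $A_j$ and $A_{j+1}$ with the errors in Lemma 7. In particular, $\varsigma_k(D)\ge\nu/4$. Since $m_0\le1/\Delta$, it suffices to treat one run.

Let $r_j\in W_{i_0}$. Put $E=A_{j+1}-\hat A_+$ for cells with $i>i_0$, and $E=\hat A_--A_j$ for cells with $i<i_0$. Then
$$\operatorname{sign}(i-i_0)\,T_i=G_i+Z_i,\qquad G_i=\sum_{t\in\mathcal T_i}w_t'(D+E)x_{t-1},$$
where $Z_i=\pm\sum_{t\in\mathcal T_i}w_t'\Sigma_{J_t}^{1/2}\epsilon_t$. We claim that, outside an event of probability $C\theta+o(1)$,
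$$G_i\ge\nu N\eta/32\qquad\text{for all }i\ne i_0 .\tag{12}$$

**Proof of (12) for $k\ge2$.** By (2), $\eta\ge\rho$ once $C_\gamma$ is large. Put $B=E/\rho$. For every cell on a given side of $i_0$,
$$G_i\ge\sum_{t\in\mathcal T_i}\big(\|Dx_{t-1}\|-\eta\|Bx_{t-1}\|\big)\ge N\eta-\mathcal D,$$
where
$$\mathcal D=\sum_{t\in\mathcal T}\big(\eta+\eta\|Bx_{t-1}\|-\|Dx_{t-1}\|\big)_+$$
does not depend on the cell.

Apply (7) with $Q=4D/\nu$ and with $4\eta/\nu$ in place of $\eta$. Together with Lemma 5(b), this gives
$$\mathbb E_1\mathcal D\le2n\eta(C\eta)^k=2n\eta\gamma(C\theta)^k .$$
For small $\theta$, Markov's inequality shows that $\mathcal D>N\eta/2$ has probability at most $C\theta$. There are two sides, so (12) follows.

**Proof of (12) for $k=1$.** Let $e=E'\hat u$, so that $\|e\|\le\rho$ and $\|e\|_1\le\sqrt s\rho$. Put $d_0=\varsigma_1(D)+e'\hat v\ge\nu/8$.

Since $\|e/d_0\|_1\le R$, the vector $-e/(Rd_0)$ is a convex combination of the $2p$ signed basis vectors. Let $\varpi$ be a probability vector of weights in such a combination. It is $\mathcal F_{n_1}$-measurable and depends on the cell only through its side. We have
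$$G_i/d_0=\sum_{t\in\mathcal T_i}\omega_t\big(\hat v'x_{t-1}-R\,\varpi'\zeta_t\big).\tag{13}$$
Moreover, $\sum_h\varpi_h\zeta_{t,h}^2=\|Bx_{t-1}\|^2$ for an $\mathcal F_{n_1}$-measurable matrix $B$ with $\|B\|_F\le1$.

The bounds $N\ge fn^{2/3}/16$ and $\log p\le n^{1/4}$ show that $\tau^{-2}$ is at least of order $n^{5/12}$. By Lemma 5(b) and a union bound, $\tau\max_{t,h}|\zeta_{t,h}|\le1/2$ with probability $1-o(1)$.

On this event, let $\Psi$ be the normalizing sum in (3) after the last time in $\mathcal T_i$. Its initial value is $2p$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, each update multiplies it by at most $1+\tau\omega_tq_{t,i}'\zeta_t$. Also, $\log\Psi$ is at least each of the final exponents, and hence at least their $\varpi$-average. Therefore
$$\sum_{t\in\mathcal T_i}\big(\tau\omega_t\varpi'\zeta_t-\tau^2\|Bx_{t-1}\|^2\big)\le\log\Psi\le\log(2p)+\tau\sum_{t\in\mathcal T_i}\omega_tq_{t,i}'\zeta_t .\tag{14}$$

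For every $t\in\mathcal T$, write $\hat v'x_{t-1}-Rq_{t,i}'\zeta_t=d_{t,i}'x_{t-1}$. The vector $d_{t,i}$ is $\hat v$ plus a vector orthogonal to $\hat v$, so $\|d_{t,i}\|\ge1$. It is $\mathcal F_{t-2}$-measurable, because (3) uses only the pairs $(z_{t_1},x_{t_1-1})$ with $t_1<t$. Combining (4), (13), (14) and $\log(2p)=N\tau^2$ gives
$$G_i/d_0\ge\sum_{t\in\mathcal T_i}\big(|d_{t,i}'x_{t-1}|-R\tau\|Bx_{t-1}\|^2\big)-NR\tau .$$

The exponent $2/3$ in (2) is used here. For large $C_\gamma$,
$$R\tau\le CC_\rho\frac{s\log p}{n}\,\gamma^{-1/2}\le CC_\rho C_\gamma^{-3/2}\gamma\le\eta/4 .$$
Consequently,
$$G_i/d_0\ge\tfrac34N\eta-\sum_{t\in\mathcal T}X_{t,i},\qquad X_{t,i}=\big(\eta+\eta\|Bx_{t-1}\|^2-|d_{t,i}'x_{t-1}|\big)_+ .$$

By (8), $\sum_t\mathbb E[X_{t,i}\mid\mathcal F_{t-2}]\le C\eta^2\sum_tV_t$. This bound is common to all cells on one side. By Markov's inequality and Lemma 5(b), it exceeds $N\eta/4$ with probability at most $Cn\eta/N\le C\theta$.

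The martingale $\sum_t(X_{t,i}-\mathbb E[X_{t,i}\mid\mathcal F_{t-2}])$ has second moment at most $Cn\eta^3$, again by (8). It exceeds $N\eta/4$ with probability at most $Cn\eta/N^2\le C/(n\gamma)$. There are at most $1/\gamma$ cells, and $1/(n\gamma^2)\le n^{-1/3}$. Thus $G_i/d_0\ge N\eta/4$ for all $i\ne i_0$, outside an event of probability $C\theta+o(1)$. This proves (12).

**Localization.** Both $w_t$ and the event $\{t\in\mathcal T_i\}$ are $\mathcal F_{t-1}$-measurable. The sum of $Z_i$ over the $h$ cells nearest to $i_0$ on one side is therefore a martingale with conditionally Gaussian increments. Its total conditional variance is at most $\sigma^2hN$. The probability that it is at most $-h\nu N\eta/32$ is bounded by
$$\exp\{-h\nu^2N\eta^2/(2048\sigma^2)\}.$$
By (2),
$$N\eta^2\ge f\theta^2n\gamma^{1+2/k}/16\ge f\theta^2C_\gamma/16 .$$
So the sum of these probabilities over $h\ge1$ and both sides is at most $\theta$ for large $C_\gamma$.

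Outside the exceptional events, (12) now gives
$$T_{i_0+1}+\dots+T_{i_0+h}>0,\qquad T_{i_0-h}+\dots+T_{i_0-1}<0$$
for all admissible $h\ge1$. Hence $\hat\imath\in\{i_0-1,i_0\}$ and $|\hat r_j-r_j|\le2\gamma$. The total failure probability is at most $\alpha/2+C\theta+o(1)$, which is at most $\alpha$ for small $\theta$ and large $n$. ∎

### A.4. Proof of Corollary 4

Part (a) follows from Theorems 1 and 2 and from Theorem 3 with $\alpha=1/4$, because $(\log n)^2/n=o(n^{-k/(k+2)})$ for fixed $k$.

For (b), suppose first that $\gamma^*=O((\log n)^B/n)$. Theorem 1 gives $n^{2/(k+2)}=O(k(\log n)^B)$. For each large $n$, either $k\ge\log n$, or taking logarithms gives $\log n/(k+2)=O(\log\log n)$. In both cases $k$ is at least of order $\log n/\log\log n$.

Conversely, if $k$ is at least of that order, then $n^{-k/(k+2)}\le(\log n)^{O(1)}/n$. For large $n$ we also have $(C_\gamma s\log p/n)^{k/2}\le n^{-\iota k/4}\le1/n$. Theorem 3 completes the proof. ∎
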